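# Borrowing external controls under unmeasured frailty: efficiency gains and root-$n$ inference for dependent competing risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** External controls can sharpen estimates of cumulative incidence in a trial when the cause-specific hazard of the event of interest is transportable. This assumption typically fails if an unmeasured frailty drives both that event and the competing death. We assume transportability only conditionally on the frailty. The baseline hazards and the frailty distributions are unspecified, and the latter may differ between populations. For discrete covariates, we show that what can be learned depends on the number of independent cycles in a graph recording which groups share a baseline hazard or a frailty distribution. With one cycle the model is identified, but the external controls give no efficiency gain. With two cycles there is generically a strict gain, and the copula generator and the net risk become estimable at the root-$n$ rate. A single external source with its own frailty distribution supplies two cycles if there are three covariate strata. For analytic hazards and at least two cycles, root-$n$ estimation can fail only under a form of proportional hazards, where it is decided by a Diophantine series. We construct one estimator that attains every finite bound and gives asymptotically valid confidence intervals even when the bound is infinite.

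## 1 Introduction

Hybrid control designs supplement the control arm of a randomized trial with patients from earlier trials or registries. Their value depends on finding a feature of the outcome distribution that the populations have in common. For a non-fatal event subject to death, the entire distribution is an unlikely candidate, because mortality varies with eligibility criteria, region and calendar time.

Su et al. (2025) proposed to transport only the cause-specific hazard of the event of interest. They derived the efficiency gain for cumulative incidences and gave estimators that attain it. Their causal graph admits unobserved variables that act on death, provided that these have no direct effect on the event of interest. This excludes general frailty. If the same patients are prone to infarction and to death, then a population with higher mortality loses its frail members sooner and shows a lower hazard of infarction. Other data fusion results require a known transportable feature (Li and Luedtke, 2023; Xu et al., 2026) or a discrepancy known up to finitely many parameters (Li et al., 2025). An unknown frailty distribution creates an infinite-dimensional discrepancy.

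Correcting for it amounts to learning the dependence between the competing risks, which a single population cannot identify (Tsiatis, 1975). One can assume a known copula (Zheng and Klein, 1995; Rivest and Wells, 2001), or obtain identification from covariates (Heckman and Honoré, 1989; Abbring and van den Berg, 2003; Hiabu et al., 2025). The closest work is Tedesco (2026), who leaves an Archimedean generator and both margins unspecified and uses one excluded covariate. He reports that his implementation did not recover the identifying information when that covariate was categorical. We know of no earlier result that says when finitely many groups carry root-$n$ information on an unspecified generator, or when borrowing remains useful after the generator has been estimated.

We answer both questions. In the simplest design, all populations have the same unknown frailty distribution and there are no covariates. One external source then gives no efficiency gain. Two sources give a strict gain, and in an explicit example they recover, in the limit, the whole gain available under a known frailty distribution. They also generically make the net risk estimable at the root-$n$ rate. The general theorems allow the frailty distribution to differ between populations, which is a form of unmeasured confounding of trial participation.

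Identification by iterating a map between groups goes back at least to Elbers and Ridder (1982). Torgovitsky (2015) and D'Haultfœuille and Février (2015) use it with discrete instruments, and the latter study the group generated by several such maps. Identification of this kind can coexist with zero information (Hahn, 1994). Our main step shows that two maps which do not commute generate an expanding interval map, and that the spectral theory of this map bounds the information from below.

## 2 Identifiability under unmeasured frailty

Subjects belong to finitely many groups $g$, defined by population, treatment and a discrete covariate. Let $T$ be the event time and $J$ its type, with $J=1$ for the event of interest and $J=2$ for death. Each group has two labels. The label $s=s(g)$ indexes its baseline hazard for the event of interest, and $d=d(g)$ indexes its frailty distribution. Group $g$ is followed on $[0,\tau_s]$. We observe $O=(G,\tilde T,\tilde J)$, where $G$ is the group, $\tilde T=T\wedge C$ and $\tilde J=I(T\le C)J$.

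**Assumption 1** (Sampling and censoring). The observations $O_1,\dots,O_n$ are independent and identically distributed, with $\pi_g=\mathrm{pr}(G=g)>0$. Given $G=g$, the censoring time $C\in(0,\tau_s]$ is independent of $(T,J)$ and equals $\tau_s$ with positive probability.

Suppose that a subject in group $g$ has an unobserved frailty $Z>0$ with distribution $Q_d$, and that the two cause-specific hazards given $Z$ are $Za_s(t)$ and $Zb_g(t)$. Write $A_s$ and $B_g$ for the integrals of $a_s$ and $b_g$. Let $\lambda_g$ and $\mu_g$ be the observable cause-specific hazards, and put
$$H_g(t)=\int_0^t(\lambda_g+\mu_g),\qquad S_g=e^{-H_g},\qquad F_g(t)=\int_0^tS_g\lambda_g .$$
Define $\Phi_d$ by $\int e^{-z\Phi_d(h)}\,dQ_d(z)=e^{-h}$ and let $\psi_d=\Phi_d'$. Then $\Phi_d(-\log\cdot)$ generates the Archimedean copula of the latent event times (Oakes, 1989). The mean frailty among survivors is $1/\psi_d(H_g)$, so
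$$\psi_d\{H_g(t)\}\lambda_g(t)=a_s(t),\qquad \psi_d\{H_g(t)\}\mu_g(t)=b_g(t).\tag{1}$$
This is the relation behind the copula-graphic estimator (Rivest and Wells, 2001). We take it as the definition of the model.

**Assumption 2** (Transportability given frailty). Equation (1) holds for positive, infinitely differentiable functions $a_s,b_g$ on $I_s=[0,\tau_s]$ and $\psi_d$ on an interval extending beyond $I_d=[0,\max_{g:d(g)=d}H_g(\tau_{s(g)})]$. We write $\Phi_d(h)=\int_0^h\psi_d$.

All these functions are unknown. Setting $\psi_d\equiv1$ gives the assumption of Su et al. (2025). Setting $\psi_d(h)=e^{-h}$ gives transportability of the subdistribution function. If two groups share $a_s$ and a nondegenerate $Q_d$, then $\psi_d$ is strictly increasing, so their hazards $\lambda_g$ agree only if their entire outcome distributions agree.

The *design graph* has the labels $s$ and $d$ as vertices, and one edge joining $s(g)$ to $d(g)$ for each group. We take it to be connected. Its number of independent cycles is
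$$m=\#\text{edges}-\#\text{vertices}+1 .$$
Treated groups have their own baseline hazards and do not affect $m$.

*Example 1 (common frailty distribution).* There are $K$ external sources and $M$ strata. The control groups in a stratum share $a_s$, and all groups share one frailty distribution. Then $m=KM$.

*Example 2 (shifted frailty distribution).* There is one external source and there are $M$ strata. The control groups in a stratum share $a_s$. The trial and the source each have their own frailty distribution, common to their strata. Then $m=M-1$.

Crossing edge $g$ from $s$ to $d$ means applying $H_g$, and crossing it from $d$ to $s$ means applying $H_g^{-1}$.

**Assumption 3** (Overlap and separation). Each vertex can be assigned an incident edge, with no edge assigned twice, so that:

1. the edge assigned to a vertex $d$ satisfies $H_g(I_s)=I_d$;
2. the assigned edges form a connected subgraph, which therefore has exactly one cycle;
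3. for a frailty vertex $o$ on that cycle, the map $\Gamma:I_o\to I_o$ obtained by following the assigned edges once around satisfies $\Gamma(h)<h$ for $h>0$, and $c=\Gamma'(0)<1$.

In Example 1, it suffices that the survival curve ending lowest belongs to a control group, and that it lies strictly below another control curve of the same stratum, with a different initial slope. In Example 2, it suffices that two strata have different ratios of initial all-cause hazards between the populations, and that the horizons are chosen suitably. Take $\tau_1$ small, take $\tau_2$ so that the trial controls of the two strata end at the same survival level, and keep the other strata within the resulting ranges.

We study three parameters:
$$\theta=\sum_gw_gF_g(t_0),\qquad \nu=1-\exp[-\Phi_d^{-1}\{A_s(t_0)\}],\qquad \rho=\frac{\Phi_d(h_1)}{\Phi_d(h_2)} .$$
Here $0<t_0\le\min_s\tau_s$, the weights $w_g$ are fixed and not all zero, and $h_1\ne h_2$ are positive points of $I_d$.

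The parameter $\theta$ covers standardized cumulative incidences and their differences in the trial, with $w_g=0$ for external groups. The parameter $\nu$ is the net risk of a group with labels $s,d$, that is, its risk when $b_g$ is set to zero. The ratios $\rho$ determine the copula on the observed range.

**Proposition 1** (Identifiability). *Under Assumptions 1–3, the functions $a_s,b_g,\psi_d$ are identified on $I_s$ and $I_d$ up to one common factor. Hence $\nu$ and $\rho$ are identified.*

This follows from the familiar iteration argument. The rest of the paper concerns how much information the identification carries.

## 3 Semiparametric theory

### 3.1 Proportional and nonproportional distributions

There is a unique smooth $\sigma:I_o\to[0,1]$ that is onto, has $\sigma'>0$, and satisfies $\sigma\circ\Gamma=c\sigma$; see Supplementary Material §S1. For a vertex $v$, let $P_v:I_v\to I_o$ follow the assigned edges until the first arrival at $o$, with $P_o$ the identity. Put
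$$\sigma_v=\sigma\circ P_v,\qquad \Gamma_g=\sigma_d\circ H_g\circ\sigma_s^{-1},\qquad L=-\log c .$$
For the edge assigned to $o$ we have $\Gamma_g(y)=y/c$. For every other assigned edge, $\Gamma_g(y)=y$. There remain $m-1$ unassigned edges.

We call the data distribution *proportional* if every $\Gamma_g$ is linear. We call it *nonproportional* if some $\Gamma_g$ has a nonzero derivative of order at least two at the origin. When the $H_g$ are real analytic, so are the $\Gamma_g$, and exactly one of the two cases occurs.

Proportionality means that the time and survival scales can be transformed to make all cumulative all-cause hazards linear. It holds automatically when $m=1$. It also holds when each $b_g$ is a constant multiple of $a_s$.

When $m\ge2$, proportionality is exceptional. If every $\Gamma_g''(0)$ vanishes, then the numbers $e_v=\sigma_v''(0)/\sigma_v'(0)$ solve
$$e_s-\gamma_ge_d=H_g''(0)/\gamma_g\quad\text{for all }g,\qquad\text{where }\gamma_g=H_g'(0).\tag{2}$$
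This system has $m-1$ more equations than unknowns, and its right side varies freely with the $b_g'(0)$. It is therefore generically inconsistent, which implies nonproportionality. For three control groups in one stratum of Example 1, it suffices that the three points $(\gamma_g,H_g''(0)/\gamma_g)$ are not collinear.

### 3.2 Semiparametric efficiency bound for cumulative incidence

For a parameter $\chi$, let $V(\chi)\in(0,\infty]$ be the supremum of the Cramér–Rao bounds over smooth one-dimensional submodels.

Let $Y_g(t)=\mathrm{pr}(G=g,\tilde T\ge t)$, and let $M_1,M_2$ be the martingales of the two event counting processes. We identify a family $\varphi=(\varphi_{g1},\varphi_{g2})_g$ with the random variable $\sum_j\int\varphi_{Gj}\,dM_j$, whose variance is
$$\|\varphi\|_P^2=\sum_g\int_0^{\tau_s} Y_g(\lambda_g\varphi_{g1}^2+\mu_g\varphi_{g2}^2).$$
Without any restriction across groups, the bound for $\theta$ is the Aalen–Johansen variance $V_0=\|\varphi^0\|_P^2$, where
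$$\varphi^0_{gj}(t)=\frac{w_gI(t\le t_0)}{Y_g(t)}\{I(j=1)S_g(t)-F_g(t_0)+F_g(t)\}.$$
For a family $x=(x_v)$ with $x_v\in L_2(I_v)$, define two operators with values in $\bigoplus_gL_2(I_{s(g)})$:
$$(Dx)_g=x_s-x_d\circ H_g,\qquad (R\varphi)_g(t)=\varphi_{g1}(t)+\frac{\psi_d'}{\psi_d}\{H_g(t)\}\int_0^t(\lambda_g\varphi_{g1}+\mu_g\varphi_{g2}).$$
Let $\mathcal D$ be the closure of the range of $D$, and let $R^*$ be the adjoint of $R$.

**Lemma 1** (Tangent space). *Under Assumptions 1 and 2, the closed linear span of the scores of the event hazards is $\{\varphi:R\varphi\in\mathcal D\}$. The variance reduction for $\theta$ is*
$$V_0-V(\theta)=\sup_{f\perp\mathcal D}\frac{\langle f,R\varphi^0\rangle^2}{\|R^*f\|_P^2},\qquad 0/0=0.\tag{3}$$

A gain thus requires local overidentification in the sense of Chen and Santos (2018). For an oriented cycle $\mathcal C$ and numbers $z_g$, let $\mathcal C(z)=\sum_{g\in\mathcal C}\pm z_g$, with a plus sign when the edge is crossed from $s$ to $d$. We use
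$$z_g=w_g\{1-F_g(t_0)\}/\pi_g .$$

**Theorem 1** (Efficiency gain). *Suppose Assumptions 1–3 hold.*

1. *If $m=1$, the tangent space is that of the unrestricted model, and $V(\theta)=V_0$.*
2. *If $m\ge2$ and the distribution is proportional or nonproportional, then $V(\theta)<V_0$ unless there is a constant $\bar z$ such that*
$$\mathcal C(z)=\bar z\,\mathcal C(\log\gamma)\quad\text{for every cycle }\mathcal C.\tag{4}$$

In words, the first cycle is spent on learning the frailty, and further cycles yield precision. Condition (4) imposes $m-1$ linear equations on $z$.

In Example 1, suppose a stratum contains a trial control group with $w_g\neq0$ and two external groups with different $\gamma_g$. Then (4) cannot hold: the cycle through the two external groups forces $\bar z=0$, and a cycle through the trial controls gives a contradiction.

In Example 2, associate with each stratum the point formed by its log ratio of initial all-cause hazards and the value $z_g$ of its trial controls. Condition (4) fails whenever three such points are not collinear.

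### 3.3 Net risk and dependence between the risks

Define the *offset* of $\nu$ or $\rho$ as $\eta=L^{-1}\log(y_1/y_2)$, where
$$(y_1,y_2)=\big(\sigma_s(t_0),\ \sigma_d[\Phi_d^{-1}\{A_s(t_0)\}]\big)\ \text{ for }\nu,\qquad (y_1,y_2)=\big(\sigma_d(h_1),\ \sigma_d(h_2)\big)\ \text{ for }\rho .$$
Let $\alpha\in\mathbb R^{m-1}$ collect the numbers $\alpha_g=L^{-1}\log\Gamma_g'(0)$ of the unassigned edges.

**Theorem 2** (Root-$n$ information). *Suppose Assumptions 1–3 hold, and let $\chi$ be $\nu$ or $\rho$.*

1. *If the distribution is nonproportional, then $V(\chi)<\infty$.*
2. *If $m=1$, then $V(\chi)=\infty$ unless $\eta$ is an integer.*
3. *If $m=2$ and the distribution is proportional, then $V(\chi)=\infty$ unless $\eta$ belongs to a Lebesgue null set that depends only on $\alpha$.*
4. *If $m\ge3$ and the distribution is proportional, then $V(\chi)<\infty$ unless $\alpha$ belongs to a fixed Lebesgue null subset of $\mathbb R^{m-1}$.*

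For analytic hazards and $m=2$, it follows that all generator ratios have finite bounds if and only if the distribution is nonproportional. For proportional distributions, the series (S4) gives a necessary and sufficient condition for every $m$.

An infinite bound rules out regular root-$n$ estimators (van der Vaart, 1991). Since Assumption 2 allows functions $\psi_d$ that do not arise from a frailty, one might hope that insisting on a frailty would remove the negative conclusions. It does not.

**Proposition 2** (Frailty submodel). *Suppose Assumptions 1–3 hold and each $\psi_d$ arises from a distribution $Q_d$ that has all moments finite and whose support has a finite accumulation point. Then restricting the model to frailty distributions leaves $V(\theta)$, $V(\nu)$ and $V(\rho)$ unchanged.*

### 3.4 Estimation

Write $\vartheta=(a_s,b_g,\psi_d)$, normalized by $\psi_{d_0}(0)=1$ at an arbitrary vertex $d_0$. It determines $H_g=\Phi_d^{-1}(A_s+B_g)$, the hazards in (1), and the log-likelihood
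$$\ell_\vartheta(O)=I(\tilde J=1)\log\lambda_G(\tilde T)+I(\tilde J=2)\log\mu_G(\tilde T)-H_G(\tilde T).$$
We estimate every component by a polynomial of degree at most $p=\lfloor n^\kappa\rfloor$.

1. Let $\mathsf p_0,\dots,\mathsf p_p$ be the orthonormal polynomials on $I_s$, and let $\hat\Lambda_g$ be the Nelson–Aalen estimator for cause 1. Put $\hat\lambda_g=\sum_i\mathsf p_i\int\mathsf p_i\,d\hat\Lambda_g$. Define $\hat\mu_g$ in the same way, and put $\hat H_g(t)=\int_0^t(\hat\lambda_g+\hat\mu_g)$.
2. Obtain $(\tilde a_s,\tilde\psi_d)$ by minimizing $\sum_g\int\{a_s-\psi_d(\hat H_g)\hat\lambda_g\}^2$ subject to the normalization. This is a linear least squares problem. Let $\tilde b_g$ be the polynomial $L_2$-projection of $\tilde\psi_d(\hat H_g)\hat\mu_g$.
3. Let $U_n$ and $\mathcal J_n$ be the gradient and negative Hessian of $n^{-1}\sum_i\ell_\vartheta(O_i)$ in the free coefficients. Set
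$$\hat\vartheta=\tilde\vartheta+\mathcal J_n(\tilde\vartheta)^{-1}U_n(\tilde\vartheta),\qquad\hat\chi=\chi(\hat\vartheta),\qquad\hat V=\nabla\chi(\tilde\vartheta)^{\mathsf T}\mathcal J_n(\tilde\vartheta)^{-1}\nabla\chi(\tilde\vartheta).$$

These steps are well defined with probability tending to one. Otherwise the output may be arbitrary.

**Theorem 3** (Asymptotic behavior). *There is a universal $\kappa_0>0$ such that, under Assumptions 1–3, for $0<\kappa<\kappa_0$ and $\chi\in\{\theta,\nu,\rho\}$,*
$$(n/\hat V)^{1/2}(\hat\chi-\chi)\to\mathrm{Normal}(0,1)\ \text{ in distribution},\qquad\hat V\to V(\chi)\ \text{ in probability}.$$
*If $V(\chi)<\infty$, then*
$$\hat\chi-\chi=\frac1n\sum_{i=1}^n\varphi_\chi(O_i)+o_P(n^{-1/2}),$$
*where $\varphi_\chi$ is the efficient influence function.*

The gains in Theorem 1 and the root-$n$ rates in Theorem 2 are therefore attained. The analyst needs to know neither the assignment in Assumption 3 nor which case of Theorem 2 applies.

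## 4 Example with constant baseline hazards

The gain from the second cycle can be as large as if the frailty distribution were known. Consider Example 1 with one stratum and three control groups. Group 1 is the trial, and $\theta=F_1(t_0)$. Groups 2 and 3 have the same size and censoring distribution. Let the true baseline hazards be constant, with
$$a+b_2=e^{-\delta}(a+b_1),\qquad a+b_3=e^{\delta}(a+b_1)$$
for small $\delta>0$. The model itself remains nonparametric. Let $V_\psi$ be the bound for $\theta$ when $\psi$ is known.

**Proposition 3** (Recovery of the full gain). *With all other quantities fixed, $V(\theta)-V_\psi\to0$ as $\delta\to0$, while $V_0-V_\psi$ has a positive limit. If only one of the two sources is used, the bound equals $V_0$ for every $\delta>0$.*

When the true $\psi$ is constant, $V_\psi$ is the bound of Su et al. (2025) with the two sources pooled. Two sources whose mortality closely brackets that of the trial thus protect against an arbitrary common frailty distribution at a vanishing asymptotic cost. The proof compares the trial with the healthier source slightly later and with the sicker source slightly earlier, so that the unknown effects of depletion cancel.

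## 5 Discussion

Transportability of a cause-specific hazard can be replaced by transportability given frailty without giving up efficiency gains, provided that the design has two cycles. The same designs generically allow root-$n$ inference on the dependence between the risks, with no parametric form for the generator or the margins. For planning, this gives a reason to keep sources with different mortality separate.

The results have limits. Covariates are discrete, and one time-constant frailty multiplies both hazards. Groups with the same label $d$ must have the same frailty distribution. Smooth distributions that are neither proportional nor nonproportional are covered by Theorem 3, but we have not classified their bounds. All limits are pointwise in the data distribution, and finite bounds for $\nu$ and $\rho$ may be large near the singular cases of Theorem 2. We have not studied finite-sample performance.

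# Supplementary material

## S1 Notation and results from the literature

Unmarked norms are Lebesgue $L_2$-norms, and $\|q\|_{BV}$ is the sum of the $L_1$-norm and the total variation. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the data distribution and the parameter considered. We use three known results.

**Linearization** (Koenigs, 1884; Sternberg, 1957). If $\Gamma$ is smooth, $\Gamma(0)=0$ and $\Gamma'(0)=c\in(0,1)$, then near zero there is a smooth $\sigma$ with $\sigma(0)=0$, $\sigma'(0)>0$ and $\sigma\circ\Gamma=c\sigma$. It is analytic if $\Gamma$ is.

Under Assumption 3, $\sup_h\Gamma(h)/h<1$, so the iterates $\Gamma^k$ tend to zero uniformly and geometrically. The formula $\sigma=c^{-k}\sigma\circ\Gamma^k$ therefore extends $\sigma$ to $I_o$. It also gives $\sigma=\sigma'(0)\lim_k c^{-k}\Gamma^k$, so $\sigma$ is unique up to scale.

**Expanding maps.** Let $\Upsilon$ map a compact interval into itself, with two branches that are $C^2$ up to their endpoints and $\inf\Upsilon'>1$. Define its transfer operator by $\int(\mathcal Lf)\zeta=\int f\,(\zeta\circ\Upsilon)$. On $BV$, this operator is bounded and has essential spectral radius less than one (Lasota and Yorke, 1973; Hofbauer and Keller, 1982). Its fixed space is one-dimensional, because there is only one break point (Li and Yorke, 1978).

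**Polynomials** (DeVore and Lorentz, 1993). On a compact interval, a polynomial $e$ of degree at most $p$ satisfies $\|e\|_\infty\lesssim p\|e\|$ and $\|e'\|_\infty\lesssim p^2\|e\|_\infty$. Lengthening the interval by $p^{-2}$ increases its supremum by at most a constant factor. A smooth function and any fixed number of its derivatives can be approximated simultaneously with error $O(p^{-k})$ for every $k$.

We also use a telescoping identity. Let $U$ be the composite map along a walk from $v$ to $v'$ in the design graph. It is always defined near zero, and on its domain
$$x_{v'}\circ U-x_v=-\sum\pm(Dx)_g\circ U_g.\tag{S1}$$
The sum runs over the edge crossings, with the signs of §3.2. Each $U_g$ is a smooth map with positive derivative that fixes zero.

## S2 Proofs

### S2.1 Proof of Proposition 1

**Lemma S1.** *For every $x$ with $C^2$ components,*
$$\max_v\|x_v-x_o(0)\|_\infty\lesssim\|Dx\|^{2/5}\|x\|_{C^2}^{3/5}.$$

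*Proof.* Call the right side $\epsilon$. The Gagliardo–Nirenberg inequality $\|f\|_{C^1}\lesssim\|f\|^{2/5}\|f\|_{C^2}^{3/5}$ gives $\|Dx\|_{C^1}\lesssim\epsilon$. By (S1), both $x_v-x_o\circ P_v$ and $\Delta=x_o\circ\Gamma-x_o$ have $C^1$-norm $\lesssim\epsilon$. Since $\Delta(0)=0$,
$$|x_o(h)-x_o(0)|\le\sum_{k\ge0}|\Delta(\Gamma^kh)|\lesssim\epsilon\sum_{k\ge0}\Gamma^k(h)\lesssim\epsilon.\qquad\square$$

By Assumption 1, the hazards $\lambda_g,\mu_g$ are identified. Suppose two parameter values give the same hazards, and let $x_s,x_d$ be the log ratios of their components $a_s,\psi_d$. Then $Dx=0$ by (1), so Lemma S1 makes all $x_v$ equal to one constant. The second equation in (1) gives the same conclusion for $b_g$. Finally, $\nu$ and $\rho$ are invariant under a common rescaling. $\square$

### S2.2 Proof of Lemma 1

The group probabilities and censoring distributions enter the likelihood through separate factors. Their scores are orthogonal to those of the event hazards, and the parameters do not depend on them.

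Perturb $\log a_s$, $\log\psi_d$ and $\log b_g$ in smooth directions $x_s$, $x_d$ and $\beta_g$. The score $\varphi$ consists of the derivatives of $\log\lambda_g$ and $\log\mu_g$. The derivative of $H_g$ is $\dot H_g(t)=\int_0^t(\lambda_g\varphi_{g1}+\mu_g\varphi_{g2})$. Differentiating (1) gives
$$\varphi_{g1}+\frac{\psi_d'}{\psi_d}(H_g)\dot H_g=(Dx)_g,\qquad\varphi_{g2}+\frac{\psi_d'}{\psi_d}(H_g)\dot H_g=\beta_g-x_d\circ H_g .$$
As an operator on $\varphi$, the left side is the identity plus a Volterra operator with bounded kernel. It is thus an isomorphism of $L_2$ spaces. Moreover, $\|\cdot\|_P\asymp\|\cdot\|$. Since $\beta$ is unrestricted, the closure of the scores is $R^{-1}\mathcal D$, the operator $R$ is onto, and
$$\inf_\beta\|\varphi\|_P\asymp\|Dx\|.\tag{S2}$$
The orthogonal complement of $R^{-1}\mathcal D$ is $R^*\mathcal D^\perp$, which is closed because $R$ is onto. The variance reduction is the squared norm of the projection of $\varphi^0$ on this complement. This is (3). $\square$

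### S2.3 Two lemmas on periodic functions

Call a locally square-integrable $\zeta$ on $(0,\infty)$ *periodic* if $\zeta(cy)=\zeta(y)$. Define
$$\mathcal E(\zeta)^2=\sum_g\int_{\sigma_s(I_s)}|\zeta-\zeta\circ\Gamma_g|^2 .$$

**Lemma S2.** *If $\zeta$ is periodic and $x_v=\zeta\circ\sigma_v$, then $\|Dx\|\asymp\mathcal E(\zeta)$. Conversely, for every square-integrable $x$ there is a periodic $\zeta$ such that*
$$\max_v\|x_v-\zeta\circ\sigma_v\|+\mathcal E(\zeta)\lesssim\|Dx\| .$$

*Proof.* The first statement is a change of variables. For the second, put $\xi=x_o\circ\sigma^{-1}$. Let $\Delta(y)=\xi(cy)-\xi(y)$ on $(0,1]$, extended by zero. By (S1), $\|\Delta\|\lesssim\|Dx\|$ and $\|x_v-\xi\circ\sigma_v\|\lesssim\|Dx\|$.

Let $\zeta$ be the periodic function that agrees with $\xi$ on $(c,1]$. On $(0,1]$ we have $\xi-\zeta=\sum_{i\ge1}\Delta(c^{-i}\,\cdot)$. Hence $\|\xi-\zeta\|\le\sum_{i\ge1}c^{i/2}\|\Delta\|$, which bounds the first term. The bound on $\mathcal E(\zeta)$ follows from the first statement and the boundedness of $D$. $\square$

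The next lemma is the main step. Commutators of germs and expanding maps assembled from group elements are standard devices in dynamics (Nakai, 1994; Bowen and Series, 1979).

**Lemma S3.** *Suppose the distribution is nonproportional. For every periodic $\zeta$ and every $q\in BV(\mathbb R)$ with $\int q=0$,*
$$\Big|\int q(u)\zeta(e^{Lu})\,du\Big|\lesssim\|q\|_{BV}\,\mathcal E(\zeta).$$

*Proof.* Choose $g$ such that $\Gamma_g(y)=c_1y+c_2y^{j+1}+O(y^{j+2})$ with $c_2\ne0$ and $j\ge1$. Near zero, define
$$W(y)=\Gamma_g^{-1}\{\Gamma_g(cy)/c\}=y+c_3y^{j+1}+O(y^{j+2}),\qquad c_3=c_2(c^j-1)/c_1\ne0 .$$
Put $\Delta=\zeta-\zeta\circ\Gamma_g$. Periodicity gives
$$\zeta\{W(y)\}-\zeta(y)=\Delta\{W(y)\}-\Delta(cy).$$
So $\zeta\circ W-\zeta$ has $L_2$-norm $\lesssim\mathcal E(\zeta)$ near zero. By a change of variables, so does $\zeta\circ W^{-1}-\zeta$. Replacing $W$ by its inverse if necessary, we may assume $c_3>0$.

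Let $\tilde W(u)=L^{-1}\log W(e^{Lu})$. As $u\to-\infty$,
$$\tilde W(u)-u\sim L^{-1}c_3e^{jLu},\qquad\tilde W'(u)-1\sim jc_3e^{jLu}.$$
Fix a unit interval $\mathcal I$ far enough to the left that $0<\tilde W(u)-u<1$ and $\tilde W'>1$ on it. Let $\Upsilon:\mathcal I\to\mathcal I$ be $\tilde W$ reduced modulo one. This map is expanding and has exactly two branches.

By §S1, $\mathrm{id}-\mathcal L$ is a Fredholm operator of index zero on $BV(\mathcal I)$, with a one-dimensional kernel. Its range therefore has codimension one. The range consists of functions with integral zero, so it contains all such functions.

The periodization $q^*=\sum_{i\in\mathbb Z}q(\cdot+i)$ has integral zero on $\mathcal I$ and satisfies $\|q^*\|_{BV(\mathcal I)}\le\|q\|_{BV}$. By the open mapping theorem, $q^*=f-\mathcal Lf$ for some $f$ with $\|f\|_\infty\lesssim\|q\|_{BV}$. The function $\tilde\zeta(u)=\zeta(e^{Lu})$ has period one, so
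$$\int q\tilde\zeta=\int_{\mathcal I}q^*\tilde\zeta=\int_{\mathcal I}f\,(\tilde\zeta-\tilde\zeta\circ\tilde W).$$
The Cauchy–Schwarz inequality completes the proof. $\square$

### S2.4 Proof of Theorem 1

*Part 1.* When $m=1$, every edge is assigned. Let $r=(r_g)$ be smooth and vanish near zero. The equation $Dx=r$ reads
$$x_s=x_d\circ H_g+r_g\quad(g\text{ assigned to }s),\qquad x_d=(x_s-r_g)\circ H_g^{-1}\quad(g\text{ assigned to }d).$$
Define $x_v$ at a point by summing these signed values of $r$ along its forward orbit under the assigned edges. The orbits tend to zero uniformly, so the sum has a bounded number of nonzero terms. It is smooth and solves $Dx=r$. Such $r$ are dense, so $\mathcal D$ is the whole space, and Lemma 1 applies.

*Part 2.* Suppose $V(\theta)=V_0$. We derive (4). By Lemma 1, there are smooth $x^{(i)}$ with $Dx^{(i)}\to r=R\varphi^0$. The function $r$ is bounded, and $r_g(0+)=z_g$. For $u\le0$, put $\xi_i(u)=x^{(i)}_o\{\sigma^{-1}(e^{Lu})\}$.

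Fix a cycle $\mathcal C$. Walk from $o$ to the cycle, around it, and back along the same path. In the coordinate $u$, the composite map is
$$U(u)=u-\alpha_{\mathcal C}+O(e^{Lu}),\qquad\alpha_{\mathcal C}=-\mathcal C(\log\gamma)/L,$$
as $u\to-\infty$. The first two derivatives of the remainder are also $O(e^{Lu})$. In the proportional case the remainder is zero. By (S1),
$$\xi_i\circ U-\xi_i\to r_U,\qquad\xi_i(\cdot-1)-\xi_i\to r_\Gamma$$
locally in $L_2$, on a left half-line and on $(-\infty,0]$ respectively. Both limits are bounded and converge at $-\infty$, and $r_U(-\infty)=-\mathcal C(z)$.

Choose a smooth compactly supported $k$ with $\sum_{j\in\mathbb Z}k(\cdot+j)=1$, so that $\int k=1$. Place its support far enough to the left that all the integrals below are defined. Put
$$f(u)=-\sum_{j\ge0}\{k(u+j+\alpha_{\mathcal C})-k(u+j)\}.$$
Then $f$ has compact support and $f(\cdot+1)-f=k(\cdot+\alpha_{\mathcal C})-k$. Multiplying this identity by $u$ and integrating gives $\int f=\alpha_{\mathcal C}$. For large integers $N$, a change of variables yields
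$$\int k(u+N)[\xi_i\{U(u)\}-\xi_i(u)]\,du=\int f(u+N)\{\xi_i(u-1)-\xi_i(u)\}\,du+\int e_N(u+N)\xi_i(u)\,du,\tag{S3}$$
where
$$e_N(u+N)=k\{U^{-1}(u)+N\}(U^{-1})'(u)-k(u+N+\alpha_{\mathcal C}).$$
The functions $e_N$ have integral zero, have supports in a fixed compact set, and satisfy $\|e_N\|_{BV}=O(e^{-LN})$. They vanish in the proportional case.

In the nonproportional case, Lemmas S2 and S3 give $|\int e_N\xi_i|\lesssim\|e_N\|_{BV}\|Dx^{(i)}\|$. Shifting $e_N$ one unit at a time, we obtain
$$\limsup_{i\to\infty}\Big|\int e_N(u+N)\xi_i(u)\,du\Big|\lesssim\|e_N\|_{BV}+N\|e_N\|_{L_1}\|r_\Gamma\|_\infty=O(Ne^{-LN}).$$
In either case, let $i\to\infty$ and then $N\to\infty$ in (S3). This gives $-\mathcal C(z)=\alpha_{\mathcal C}\,r_\Gamma(-\infty)$. Hence (4) holds with $\bar z=r_\Gamma(-\infty)/L$, which does not depend on $\mathcal C$. $\square$

### S2.5 Proof of Theorem 2

Put $\omega=\Phi_d^{-1}\{A_s(t_0)\}$. Along the submodels of §S2.2,
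$$\dot\nu=\frac{e^{-\omega}}{\psi_d(\omega)}\Big(\int_0^{t_0}a_sx_s-\int_0^\omega\psi_dx_d\Big),\qquad\dot\rho=\rho\Big\{\frac{\int_0^{h_1}\psi_dx_d}{\Phi_d(h_1)}-\frac{\int_0^{h_2}\psi_dx_d}{\Phi_d(h_2)}\Big\}.$$
By (S2), $V(\chi)<\infty$ if and only if $|\dot\chi(x)|\lesssim\|Dx\|$ for all smooth $x$. By continuity, this is equivalent to the same inequality for all square-integrable $x$.

For $x_v=\zeta\circ\sigma_v$, a change of variables gives
$$\dot\chi(x)=\int_0^1q\zeta,\qquad q=q_1I_{[0,y_1]}-q_2I_{[0,y_2]},$$
where $q_1,q_2$ are smooth and positive, and $\int q=0$. By Lemma S2, $V(\chi)<\infty$ if and only if $|\int q\zeta|\lesssim\mathcal E(\zeta)$ for all periodic $\zeta$.

*Part 1.* Apply Lemma S3 to $u\mapsto Le^{Lu}q(e^{Lu})$, which belongs to $BV(\mathbb R)$ and has integral zero.

For the other parts, the distribution is proportional. Expand $\zeta(y)=\sum_{k\in\mathbb Z}\zeta_ky^{2\pi\mathrm ik/L}$, and put
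$$\hat q_k=\int_0^1q(y)y^{2\pi\mathrm ik/L}\,dy,\qquad\epsilon_k^2=\sum_{g\text{ unassigned}}\operatorname{dist}(k\alpha_g,\mathbb Z)^2 .$$
The $L_2$-norm of a periodic function on any fixed interval $(0,y)$ is equivalent to the $\ell_2$-norm of its coefficients. Therefore $\mathcal E(\zeta)^2\asymp\sum_k|\zeta_k|^2\epsilon_k^2$, while $\int q\zeta=\sum_k\zeta_k\hat q_k$ and $\hat q_0=0$. By duality,
$$V(\chi)<\infty\iff\sum_{k\ge1}\frac{|\hat q_k|^2}{\epsilon_k^2}<\infty,\tag{S4}$$
with $0/0=0$. Series of this type were studied by Petersen (1973). Two integrations by parts give
$$\frac{2\pi\mathrm ik}{L}\hat q_k=y_2^{2\pi\mathrm ik/L}\big\{y_1q_1(y_1)e^{2\pi\mathrm ik\eta}-y_2q_2(y_2)\big\}+O(k^{-1}).$$
Thus $\hat q_k=O(k^{-1})$. Also, if $k\hat q_k\to0$ along a sequence, then $y_1q_1(y_1)=y_2q_2(y_2)$ and $e^{2\pi\mathrm ik\eta}\to1$ along that sequence.

*Part 2.* Here every $\epsilon_k$ is zero. A finite bound forces $\hat q_k=0$ for all $k$. Then $e^{2\pi\mathrm ik\eta}\to1$ along all integers, so $\eta\in\mathbb Z$.

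*Part 3.* By Dirichlet's approximation theorem, $\epsilon_k\le1/k$ along an infinite sequence that depends only on $\alpha$. A finite bound forces $k\hat q_k\to0$, and hence $e^{2\pi\mathrm ik\eta}\to1$, along this sequence. Let $\mathcal N$ be the set of such $\eta$ in a bounded interval. Along the sequence, $\int_{\mathcal N}e^{2\pi\mathrm ik\eta}d\eta$ tends to the measure of $\mathcal N$ by dominated convergence, and to zero by the Riemann–Lebesgue lemma. So $\mathcal N$ is null.

*Part 4.* If $\alpha$ is uniform on $[0,1]^{m-1}$, then so is $k\alpha$ modulo one. Since $m-1\ge2$, the mean of $\epsilon_k^{-3/2}$ is finite and does not depend on $k$. Hence $\sum_k(k\epsilon_k)^{-3/2}<\infty$ for almost every $\alpha$. For such $\alpha$ we also have $\sum_k(k\epsilon_k)^{-2}<\infty$, and the series in (S4) converges. $\square$

### S2.6 Proof of Proposition 2

The scores and the parameter derivatives are $L_2$-continuous in $(x,\beta)$. It therefore suffices to show that perturbations of $Q_d$ generate a dense set of directions $x_d$.

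Take $dQ_{d,\epsilon}=(1+\epsilon k)\,dQ_d$, where $k$ is bounded and has mean zero. Put $\Psi_k(y)=\int k(z)e^{-zy}dQ_d(z)$, so that $\Psi_k(0)=0$. Differentiating the definition of $\Phi_d$ gives
$$\dot\Phi_d(h)=e^h\psi_d(h)\Psi_k\{\Phi_d(h)\},\qquad x_d=\dot\Phi_d'/\psi_d .$$
These formulas define an isomorphism $\Psi_k'\mapsto x_d$ from $L_2\{\Phi_d(I_d)\}$ onto $L_2(I_d)$.

Suppose $f$ is orthogonal to every $\Psi_k'$. Then the entire function $z\mapsto z\int f(y)e^{-zy}dy$ is constant on the support of $Q_d$. Since the support has an accumulation point, the function is constant everywhere. Its value at zero is zero, so the Laplace transform of $f$ vanishes and $f=0$. $\square$

### S2.7 Proof of Theorem 3

The last step follows the usual sieve argument (Shen, 1997; Chen and Liao, 2014). What makes it applicable is that Lemma S1 bounds the ill-conditioning by a power of $p$.

Write $\tilde O(n^{-a})$ for $O_P(p^{K_0}n^{-a})$, where the exponent $K_0$ is universal and may change between occurrences. Only finitely many such exponents appear. We choose $\kappa_0$ so that $K_0\kappa_0<1/2$ for all of them.

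Let $\mathcal V_p$ be the space of polynomial directions $e$ of degree at most $p$ with $e_{d_0}(0)=0$. The estimator does not depend on the basis, so we use an $L_2$-orthonormal basis of $\mathcal V_p$. Let $\|\cdot\|_*$ be the $C^4$-norm, with each $I_d$ lengthened by $p^{-2}$. By §S1, $\|e\|_*\lesssim p^9\|e\|$ on $\mathcal V_p$. There is also a normalized polynomial parameter $\vartheta_p$ with $\|\vartheta_p-\vartheta\|_*=O(n^{-2})$.

*Step 1: conditioning.* For $e\in\mathcal V_p$, let $(x,\beta)=e/\vartheta$ componentwise. Then $x_{d_0}(0)=0$ and $\|x\|_{C^2}\lesssim p^4\|x\|_\infty$. Lemma S1 gives $\|x\|_\infty\lesssim\|Dx\|^{2/5}(p^4\|x\|_\infty)^{3/5}$, that is,
$$\|x\|_\infty\lesssim p^6\|Dx\|.\tag{S5}$$
Together with the score equations in §S2.2, this shows $\|e\|\lesssim p^6\|\varphi\|_P$. Hence the information matrix $\mathcal J$ on $\mathcal V_p$ satisfies $\|\mathcal J^{-1}\|\lesssim p^{12}$.

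*Step 2: the initial estimator.* With probability tending to one, all risk sets are of order $n$. The martingale representation of the Nelson–Aalen estimator then bounds the sum of squared coefficient errors by $O_P(p/n)$. The approximation errors are negligible. Thus $\hat\lambda_g$, $\hat\mu_g$ and $\hat H_g$ have uniform errors $\tilde O(n^{-1/2})$, and $\hat H_g$ stays within the lengthened interval $I_d$.

For directions in the components $(a_s,\psi_d)$, put $(\hat{\mathcal K}e)_g=e_s-e_d(\hat H_g)\hat\lambda_g$. Its population version is $(\mathcal Ke)_g=a_s(Dx)_g$. On polynomial directions, the operator norm of $\hat{\mathcal K}-\mathcal K$ is $\tilde O(n^{-1/2})$. By (S5), with probability tending to one, $\|\hat{\mathcal K}e\|\gtrsim p^{-6}\|e\|$ for all such normalized directions.

By (1), $\|\hat{\mathcal K}\vartheta_p\|=\tilde O(n^{-1/2})$. The least squares property gives $\|\hat{\mathcal K}(\tilde\vartheta-\vartheta_p)\|\le2\|\hat{\mathcal K}\vartheta_p\|$. This controls $\tilde a_s$ and $\tilde\psi_d$, and then (1) controls $\tilde b_g$. We conclude that $\tilde\vartheta-\vartheta_p=\tilde O(n^{-1/2})$.

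*Step 3: the Newton step.* Consider a $\|\cdot\|_*$-ball around $\vartheta$ whose radius is a small multiple of $p^{-2}$. On this ball, all components are positive and $H_g$ stays within the lengthened interval. Differentiate $\Phi_d(H_g)=A_s+B_g$ implicitly. The directional derivatives of $\ell$ and $\chi$ up to order three are then bounded, uniformly in $O$, by a constant times the product of the $\|\cdot\|_*$-norms of the directions.

Chebyshev's inequality, the information identity and Taylor's theorem now give
$$U_n(\vartheta)=\tilde O(n^{-1/2}),\qquad\mathcal J_n(\tilde\vartheta)=\mathcal J+\tilde O(n^{-1/2}),$$
$$U_n(\tilde\vartheta)=U_n(\vartheta)-\mathcal J(\tilde\vartheta-\vartheta_p)+\tilde O(n^{-1}).$$
By Step 1, $\hat\vartheta-\vartheta_p=\mathcal J^{-1}U_n(\vartheta)+\tilde O(n^{-1})$. Define, at the true parameter,
$$\varphi_p=\nabla\chi^{\mathsf T}\mathcal J^{-1}\nabla\ell,\qquad V_p=E\varphi_p^2=\nabla\chi^{\mathsf T}\mathcal J^{-1}\nabla\chi .$$
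Then
$$\hat\chi-\chi=\frac1n\sum_{i=1}^n\varphi_p(O_i)+o_P(n^{-1/2}),\qquad\hat V=V_p+o_P(1).$$

*Step 4: the limit.* The number $V_p$ is the largest Cramér–Rao bound over directions in $\mathcal V_p$. Polynomials are dense, so $V_p\uparrow V(\chi)>0$. The variable $V_p^{-1/2}\varphi_p$ has mean zero and variance one. It is bounded by $\|\mathcal J^{-1/2}\nabla\ell\|=o(n^{1/2})$. The Lindeberg theorem gives the normal limit.

If $V(\chi)<\infty$, then $\varphi_p$ is the projection of $\varphi_\chi$ on the scores of $\mathcal V_p$. These spaces increase to a dense subspace of the tangent space, so $\varphi_p\to\varphi_\chi$ in $L_2(P)$. This gives the efficient expansion. $\square$

### S2.8 Proof of Proposition 3

The statement about one source follows from Theorem 1, part 1.

When $\psi$ is known, the proof of Lemma 1 applies with $x_d=0$. So $V_0-V_\psi$ is the supremum in (3) over all $f$ with $f_1+f_2+f_3=0$. The numerator and denominator are quadratic forms that depend continuously on $\delta$ in operator norm, and $\|R^*f\|_P\gtrsim\|f\|$. Hence $V_\psi$ is continuous at $\delta=0$.

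At $\delta=0$, replacing $f_2$ and $f_3$ by their average preserves the numerator and does not increase the denominator. The supremum can therefore be restricted to $f=(f_1,-f_1/2,-f_1/2)$, with $f_1$ smooth and compactly supported in the interior of $I_s$. It is positive because $(R\varphi^0)_1(0+)=z_1\ne0$.

Fix such an $f_1$. Use log time $u=\log t$, and write $f_1(t)\,dt=k(u)\,du$. For small $\delta$, define densities in $u$ by
$$k_2(u)=-\frac1{2\delta}\int_{u-\delta}^uk,\qquad k_3(u)=-\frac1{2\delta}\int_u^{u+\delta}k,\qquad k_1=-k_2-k_3 .$$
Since $\Phi\{H_g(t)\}=(a+b_g)t$, the functions $x_d\circ H_g$ for $g=1,2,3$ have the forms $\xi(u)$, $\xi(u-\delta)$ and $\xi(u+\delta)$ for a single function $\xi$. We have $k_2(u+\delta)=k_3(u)$ and $k_3(u-\delta)=k_2(u)$. It follows that
$$k_1+k_2+k_3=0,\qquad k_1(u)+k_2(u+\delta)+k_3(u-\delta)=0 .$$
These identities say that the corresponding family $f^\delta$ is orthogonal to $\mathcal D$. As $\delta\to0$, it converges in $L_2$ to $(f_1,-f_1/2,-f_1/2)$.

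Insert $f^\delta$ in (3), let $\delta\to0$, and take the supremum over $f_1$. This gives $\limsup_{\delta\to0}\{V(\theta)-V_\psi\}\le0$. Since $V(\theta)\ge V_\psi$ for every $\delta$, the proof is complete. $\square$
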